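# GLOBAL MINIMIZATION WITH SHEPARD WEIGHTS IN THE PRESENCE OF NOISE: CONVERGENCE CRITERIA AND NEARLY MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katkauskaitė (1990) replaced the conditional mean and variance in the noisy expected improvement algorithm by averages with weights $(|x-x_i|+c_k)^{-l}$. The resulting algorithm inverts no matrix and does not use the noise variance. We prove that, with parameters matched to a known Hölder exponent $\beta\le1$ and under sub-Gaussian noise, its error at step $k$ in dimension $n$ is at most of the minimax order $k^{-\beta/(n+2\beta)}$, up to logarithms and with high probability. For Gaussian noise we also determine when it converges for all continuous functions. If $c_k=c_1k^{-a}$, $al\ne1$, and the compact feasible set is not a Cantor set, this happens exactly when $al<1$ and the set has zero Riesz $l$-capacity. On a finite set, for any $c_k\downarrow0$, it happens exactly when $kc_k^l\ln k$ is unbounded.

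**Key words:** global optimization, random noise, expected improvement, Shepard's formula, minimax rate.

**1. Introduction. Statement of the problem.** A statistical model of a multimodal function suggests making each new observation where the expected improvement is greatest (Žilinskas, 1986). Katkauskaitė (1990) posed the problem of minimizing in this way an arbitrary continuous multivariate function observed with noise, and proved convergence on a finite lattice. To avoid matrix inversion, she proposed a modified algorithm based on the formula of Shepard (1968). Its convergence on a continuous region, its efficiency and the choice of its parameters were left open. These questions are studied here.

Let $A\subset R^n$ be compact, with diameter $D>0$. Let $f$ be continuous on $A$, and $f^*=\min_A f$. The observations are $z_i=f(x_i)+\varepsilon_i$, where, $\mathbf M$ denoting expectation,

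$$\mathbf M\{\exp(t\varepsilon_i)\mid z_1,\dots,z_{i-1}\}\le\exp(t^2\sigma^2/2),\qquad t\in R.\tag{1}$$

The noise is called *Gaussian* if the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$.

Fix $l>0$ and a positive nonincreasing sequence $c_k\to0$. Put

$$d_k(x,u)=(|x-u|+c_k)^{-l},\qquad v_i^k(x)=\frac{d_k(x,x_i)}{\sum_{j\le k}d_k(x,x_j)},$$

$$m_k(x)=\sum_{i\le k}v_i^k(x)z_i,\qquad s_k(x)=\sum_{i\le k}v_i^k(x)\gamma(x-x_i).$$

These are Katkauskaitė's estimates of the mean and variance when $\gamma(h)=\frac12\mathbf M(\xi(h)-\xi(0))^2$ for a stationary model $\xi$. We assume only that $\gamma(0)=0$, that $\gamma(h)>0$ for $h\ne0$, and that $\gamma$ is Hölder continuous on bounded sets with some exponent $\alpha\in(0,1]$.

Let $\Psi(g,t)=\mathbf M(tZ-g)_+$, where $Z$ is standard Gaussian. Starting from a fixed $x_1$, the modified algorithm is

$$\begin{aligned}y_{0k}&=\min_{x\in A}m_k(x)=m_k(\widehat x_k),\\ x_{k+1}&\in\arg\max_{x\in A}U_k(x),\qquad U_k(x)=\Psi\big(m_k(x)-y_{0k},\sqrt{s_k(x)}\big).\end{aligned}\tag{2}$$

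Ties are broken by any measurable rule. We call the algorithm *convergent* on $A$ if $y_{0k}\to f^*$ almost surely for every continuous $f$.

For exact observations and the exact Gaussian posterior, convergence and rates of expected improvement were obtained by Vazquez and Bect (2010) and Bull (2011). With noise and a Matérn model of smoothness $\nu$, J. Wang et al. (2025) bound the average error by $k^{-\nu/(4\nu+2n)}$ for Lipschitz functions drawn from the model. S. Wang et al. (2026) estimate unknown noise variances by replication and obtain the error $k^{-(2\nu-n)/(4\nu+2n)}$ in the reproducing kernel space. Logarithms are omitted in both bounds.

Inverse distance weights and local averages are used in place of the posterior by Bemporad (2020) and Chen and Lam (2023) for exact observations. Zhu et al. (2025) prove convergence and regret bounds under noise for a confidence bound rule with compactly supported weights. The minimax order on Hölder classes is known to be attainable by other methods; see Kleinberg (2004), Bubeck et al. (2011) and Paquier et al. (2026). To our knowledge, neither this order nor a necessary and sufficient convergence condition has been established for noisy minimization with Shepard weights.

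The results of this paper are as follows.

- With $\gamma(h)\asymp|h|^{2\beta}$, $l=n+2\beta$ and $c_k=(\ln k/k)^{1/l}$, algorithm (2) attains the order $k^{-\beta/(n+2\beta)}$, up to logarithms, on Hölder functions of exponent $\beta\le1$ (Theorem 4). This holds simultaneously for the estimate $y_{0k}$, the current point $\widehat x_k$ and the average over all trials. The algorithm is given neither the noise level, nor the Hölder constant, nor the number of trials.
- The same algorithm converges for every continuous function (Theorem 1).
- On a finite set with Gaussian noise, convergence holds if and only if $kc_k^l\ln k$ is unbounded (Theorem 2). Thus the closing assertion of Katkauskaitė (1990), which requires only $c_k\to0$, needs a correction.
- For Gaussian noise and $c_k=c_1k^{-a}$, $al\ne1$, Theorem 3 gives the exact convergence condition on every compact set other than a Cantor set. On a set with interior points it reads $n\le l<1/a$.

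The positive results may seem surprising, since $s_k$ contains no term for the noise. The explanation is that the tails of the weights supply one. The distant observations together add to $s_k(x)$ a quantity inversely proportional to the effective number of observations near $x$, and its coefficient is of order $kc_k^l$.

**2. Convergence of the modified algorithm.** We begin with the properties of the estimates $m_k$, $s_k$. Denote

$$\lambda_k=kc_k^l,\qquad K_k(x,u)=c_k^ld_k(x,u)=(1+|x-u|/c_k)^{-l},$$

$$N_k(x)=\sum_{i\le k}K_k(x,x_i),\qquad V_k(x)=\frac{N_k(x)}{\lambda_k}=\frac1k\sum_{i\le k}d_k(x,x_i),$$

$$e_k(x)=\sum_{i\le k}v_i^k(x)\varepsilon_i,\qquad g_k=m_k(x_{k+1})-y_{0k}.$$

Here $N_k$ is the effective number of observations and $V_k$ is their potential. Note that $d_k$ is nondecreasing and $K_k$ is nonincreasing in $k$.

The letter $C$ stands for positive constants which may change from place to place. Unless stated otherwise, they depend only on $A,\gamma,l,(c_k),\sigma$. The sign $\asymp$ means equality up to such factors.

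With $p_0=(D+c_1)^{-l}$ we have

$$V_k(x)\ge p_0,\qquad v_i^k(x)=\frac{d_k(x,x_i)}{kV_k(x)}\ge\frac{p_0}{kV_k(x)},\qquad \sum_{|x-x_i|\ge r}v_i^k(x)\le\frac{r^{-l}}{V_k(x)}.\tag{3}$$

For $g\ge0$, $t>0$ the function $\Psi$ is positive and homogeneous of degree one. If $\varphi$ is the standard Gaussian density, then

$$-1\le\partial_g\Psi\le0,\quad\partial_t\Psi=\varphi(g/t),\quad\Psi(g,t)\le t\varphi(g/t),\quad\Psi(0,t)=t\varphi(0).\tag{4}$$

**Lemma 1.** Let $\ln(1/c_k)=O(\ln k)$. For each $k\ge2$, with probability at least $1-Ck^{-5}$,

$$|e_k(x)|\le C\sqrt{\ln k/N_k(x)}\quad\text{for all }x\in A.\tag{5}$$

In particular, almost surely (5) holds for all large $k$.

**Proof.** Fix $k,x$ and put $E=\sum_{i\le k}K_k(x,x_i)\varepsilon_i$. Each coefficient lies in $[0,1]$ and is determined before $\varepsilon_i$. By (1), $\mathbf M\exp(tE-t^2\sigma^2N_k(x)/2)\le1$ for all $t$. Hence, for $b,w>0$,

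$$\mathbf P\{|E|>\sigma\sqrt{2bw\ln k},\ N_k(x)\le w\}\le2k^{-b}.$$

Apply this with a large $b$ to $O(\ln k)$ dyadic values $w$ covering the range $[p_0\lambda_k,k]$ of $N_k$, and to all points of a $c_kk^{-2}$-net of $A$ of polynomial size. This gives (5) on the net.

Moving $x$ by at most $c_kk^{-2}$ multiplies $N_k(x)$ and every $v_i^k(x)$ by $1+O(k^{-2})$. Outside an event of probability at most $Ck^{-5}$ we have $\max_{i\le k}|\varepsilon_i|\le k$. Then $e_k(x)$ changes by $O(1/k)$, which is absorbed in (5). ∎

**Lemma 2.** (a) With $\kappa=\alpha/(\alpha+l)$,

$$s_k(x)\le CV_k(x)^{-\kappa}.\tag{6}$$

(b) For every $T$ there are $r,\eta>0$ with the following property. If $k$ is large and $V_k(x)\le T$, then at least half of $x_1,\dots,x_k$ are at distance at least $r$ from $x$, and $s_k(x)\ge\eta$.

(c) For $k\ge2$,

$$g_k^2\le Cs_k(x_{k+1})\ln(kc_1/c_k).\tag{7}$$

**Proof.** (a) By (3), $s_k(x)\le Cr^\alpha+Cr^{-l}/V_k(x)$. Take $r=V_k(x)^{-1/(\alpha+l)}$.

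(b) At most $kT(r+c_k)^l$ points lie within distance $r$ of $x$. This is below $k/2$ for small $r$ and large $k$. Each remaining point has weight at least $p_0/(kT)$.

(c) Since $m_1$ is constant, $x_2$ maximizes $\gamma(\cdot-x_1)$. Thus $\gamma(x-x_1)+\gamma(x-x_2)\ge1/C$ on $A$. As $V_k\le c_k^{-l}$, (3) gives $s_k(\widehat x_k)\ge c_k^l/(Ck)$. With $s=s_k(x_{k+1})\le C$, (4) yields

$$\varphi(0)\sqrt{s_k(\widehat x_k)}=U_k(\widehat x_k)\le U_k(x_{k+1})\le\sqrt s\,\varphi(g_k/\sqrt s).$$

Taking logarithms proves (7). ∎

The device in (c) is used for the Gaussian posterior by J. Wang et al. (2025).

The set $A$ has *zero Riesz $l$-capacity* if $\iint|x-u|^{-l}\mu(dx)\mu(du)=\infty$ for every probability measure $\mu$ on $A$. This holds whenever the $l$-dimensional Hausdorff measure of $A$ is finite (Mattila, 1995, Chapter 8). In particular, it holds for finite sets, and for every compact $A$ if $l\ge n$. It fails for $l<n$ if $A$ contains a ball.

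The next proof ends with a classical argument for greedy energy points; compare López García and Saff (2010).

**Lemma 3.** Let $A$ have zero $l$-capacity. On every trajectory with $\sup_{k,x}|m_k(x)|<\infty$ we have $\min_AV_k\to\infty$.

**Proof.** Suppose that $V_k(u_k)\le T$ for infinitely many $k$ and some $u_k\in A$. Since $jV_j$ is nondecreasing in $j$, we have $V_j(u_k)\le2T$ for $k/2\le j<k$. Lemma 2(b) and the boundedness of $m_j$ give $U_j(x_{j+1})\ge U_j(u_k)\ge\delta>0$ for large $k$. By (4) and (6), $V_j(x_{j+1})\le T'$, with $T'$ independent of $j,k$.

Let $\mu_k$ be the empirical distribution of the points $x_{j+1}$, $k/2\le j<k$. There are at least $k/3$ of them. Fix $c>0$. For large $k$ we have $c_j\le c$ for all these $j$, and so

$$\iint(|x-u|+c)^{-l}\mu_k(dx)\mu_k(du)\le6T'+3c^{-l}/k.$$

Pass to a weak limit point $\mu$ of the $\mu_k$, and then let $c\downarrow0$. We get $\iint|x-u|^{-l}\mu(dx)\mu(du)\le6T'$, a contradiction. ∎

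**Theorem 1.** Let $A$ have zero $l$-capacity, let $\liminf\lambda_k/\ln k>0$, and let the noise satisfy (1). For every continuous $f$, almost surely $m_k\to f$ uniformly on $A$. Consequently $y_{0k}\to f^*$ and $f(\widehat x_k)\to f^*$.

**Proof.** By Lemma 1, almost surely $|e_k|\le CV_k^{-1/2}\le C$ for large $k$. Hence $m_k$ is bounded, and $\min_AV_k\to\infty$ by Lemma 3. If $\omega$ is the modulus of continuity of $f$, then (3) gives

$$|m_k(x)-f(x)|\le\omega(r)+2\max|f|\,r^{-l}V_k(x)^{-1}+CV_k(x)^{-1/2}.$$

Let $k\to\infty$ and then $r\to0$. ∎

**3. Exact conditions of convergence.** In this section the noise is Gaussian. Let $n_k(u)$ be the number of observations made at $u$ during the first $k$ steps. If $u$ is an isolated point of $A$, then, with constants depending on $u$,

$$N_k(u)=n_k(u)+O(\lambda_k),\qquad s_k(u)\asymp\frac{(k-n_k(u))c_k^l}{N_k(u)}\le\frac{\lambda_k}{n_k(u)}.\tag{8}$$

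**Lemma 4.** If $A$ has an isolated point $u$ and $\lambda_k\ln k$ is bounded, then the algorithm is not convergent.

**Proof.** Let $f_\pm$ equal $\pm1$ at $u$ and $0$ elsewhere. Suppose that $y_{0k}\to0$ almost surely for $f=f_+$.

Consider a trajectory on which $n_k(u)\to\infty$. Observations away from $u$ contribute $O(c_k^l\sum_{i\le k}|z_i|)=O(\lambda_k)$ to $N_k(u)m_k(u)$. So $m_k(u)\to1$ by the law of large numbers. On the other hand, $\lambda_k\ln(kc_1/c_k)$ is bounded, because $l\ln(1/c_k)=\ln k-\ln\lambda_k$. By (7) and (8), $g_k^2\le C/n_k(u)\to0$ along the steps with $x_{k+1}=u$. This contradicts $m_k(u)-y_{0k}\to1$.

Hence there is $k_1$ such that, with positive probability, $y_{0k}\to0$ and $u$ is not visited after step $k_1$. On this event the likelihood ratio of $f_-$ to $f_+$ is a product of at most $k_1$ positive factors. The event therefore has positive probability for $f_-$ too, although $\min f_-=-1$. ∎

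**Theorem 2.** Let $A$ be finite and the noise Gaussian. Algorithm (2) is convergent if and only if

$$\sup_k\,kc_k^l\ln k=\infty.$$

The same criterion holds for convergence in probability.

**Proof.** Almost surely, the sample mean $\bar z_k(u)$ at each visited point has a limit, which equals $f(u)$ if $n_k(u)\to\infty$. Each $m_k(x)$ is a convex combination of these means, so Lemma 3 applies. By (3), every point is visited and $m_k(u)-\bar z_k(u)\to0$. Thus $y_{0k}$ always has an almost sure limit, and the two kinds of convergence coincide. Necessity now follows from Lemma 4.

For sufficiency, suppose that some $u$ is visited only finitely often on such a trajectory. Constants may now depend on the trajectory. Since $V_k(u)\to\infty$, (8) gives $\lambda_k\to0$ and $s_k(u)\ge\lambda_k/C$. From $\Psi(g,t)\ge t\,\mathbf P\{Z\ge1+g/t\}$ we obtain $U_k(u)\ge\exp(-C/\lambda_k)$ for large $k$.

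As $A$ is finite, there is $j\in[k/2,k)$ with $n_j(x_{j+1})\ge k/C$. By (4) and (8),

$$\exp(-C/\lambda_j)\le U_j(x_{j+1})\le Ck^{-1/2}.$$

Hence $\lambda_k\le2\lambda_j\le C/\ln k$ for all large $k$. So, if $\lambda_k\ln k$ is unbounded, every point is visited infinitely often, and $y_{0k}\to f^*$. ∎

By a Cantor set we mean a totally disconnected compact set without isolated points.

**Theorem 3.** Let the noise be Gaussian, let $A$ not be a Cantor set, and let $c_k=c_1k^{-a}$ with $a>0$, $al\ne1$. Algorithm (2) is convergent if and only if $al<1$ and $A$ has zero $l$-capacity.

**Proof.** Sufficiency is contained in Theorem 1. For necessity there are two cases.

*Case 1: $al<1$ and the capacity is positive.* Take $x^*\in A$ and $f(x)=\theta|x-x^*|$, where $\theta\in(0,1]$ will be small. Constants below do not depend on $\theta$. By Lemma 1, $\max_A|e_k|\le1/\ln k$ for all $k$ from some random $k_0\ge8$ on. For these $k$ we have $m_k-y_{0k}\le D+1$. We shall prove that $V_k$ stays uniformly bounded, so that the bias of $m_k$ never disappears.

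*Step 1. The potential at the selected points.* Take a probability measure $\mu_0$ on $A$ with finite energy. For large $w$ the closed set $A_0=\{x\in A:\int|x-u|^{-l}\mu_0(du)\le w\}$ has positive measure. Let $\mu$ be the normalized restriction of $\mu_0$ to $A_0$. If $x'$ is a point of $A_0$ nearest to $x$, then $|x'-u|\le2|x-u|$ for $u\in A_0$. So $\int|x-u|^{-l}\mu(du)\le C$ for all $x$. This construction is standard (Landkof, 1972).

It follows that $\int V_k\,d\mu\le C$, while

$$\int s_kV_k\,d\mu\ge p_0\min_{u\in A}\int\gamma(x-u)\mu(dx)>0.$$

Hence $\max_As_k\ge1/C$, and $U_k(x_{k+1})\ge1/C$ for $k\ge k_0$. By (4) and (6),

$$s_k(x_{k+1})\ge1/C,\qquad V_k(x_{k+1})\le C,\qquad k\ge k_0.\tag{9}$$

*Step 2. The selected point nearly minimizes the potential locally.* We claim that, for small $\theta$,

$$V_k(x_{k+1})\le V_k(u)+C\big(|u-x_{k+1}|^\alpha+1/\ln k\big),\qquad u\in A,\ k\ge k_0.\tag{10}$$

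Let $h(x,w)$ be $\alpha$-Hölder in $x$, uniformly in $w$, with $h(w,w)=0$. Then

$$|d_k(x,w)h(x,w)-d_k(u,w)h(u,w)|\le C|x-u|^\alpha\big(d_k(x,w)+d_k(u,w)\big).\tag{11}$$

Indeed, by symmetry let $|x-w|\le|u-w|$. The case $x=w$ is clear. Otherwise combine $|h(x,w)|\le C|x-w|^\alpha$ with

$$0\le1-\frac{d_k(u,w)}{d_k(x,w)}\le\min\Big\{1,\frac{l|x-u|}{|x-w|}\Big\}\le\Big(\frac{l|x-u|}{|x-w|}\Big)^\alpha.$$

Now put $x=x_{k+1}$, $\rho=|x-u|^\alpha$ and $q=V_k(x)-V_k(u)$. We may assume $q>0$, so that both potentials lie in $[p_0,C]$. Write $s_k=G/V_k$ and $m_k=f+B/V_k+e_k$, where

$$G(x)=\frac1k\sum_{i\le k}d_k(x,x_i)\gamma(x-x_i),\qquad B(x)=\frac1k\sum_{i\le k}d_k(x,x_i)\big(f(x_i)-f(x)\big).$$

By (11), $G$ and $B$ change by at most $C\rho$ between $x$ and $u$. Also $|B|/V_k\le\theta D$. Using (9), we get

$$s_k(u)-s_k(x)=\frac{s_k(x)q+G(u)-G(x)}{V_k(u)}\ge\frac qC-C\rho,$$

$$|m_k(u)-m_k(x)|\le C\theta q+C\rho+2/\ln k.$$

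If $s_k(u)\le s_k(x)$, the first inequality gives (10). Otherwise use (4). The derivative $\partial_t\Psi$ is bounded away from zero for $0\le g\le D+1$ and $t\ge\sqrt{s_k(x)}$, and $s_k$ is bounded above. Therefore

$$0\ge U_k(u)-U_k(x)\ge q/C-C\theta q-C\rho-2/\ln k.$$

For small $\theta$ this gives (10) again.

*Step 3. The potential everywhere.* Fix $x\in A$ and $J\ge k_0$. Define indices $t_1>\dots>t_p$ in $(J,2J]$ as follows. Let $t_1=2J$ and $R_m=|x-x_{t_m}|+c_J$. Let $t_{m+1}$ be the largest $t\in(J,t_m)$ with $|x-x_t|+c_J<R_m/2$. Stop when there is none, and put $t_{p+1}=J$. The numbers $R_m\ge c_J$ are at least halved each time, so $p\le C\ln J$ and $\sum_mR_m^\alpha\le C$.

For $t_{m+1}<i<t_m$ we have $|x_{t_m}-x_i|+c_{t_m-1}\le3(|x-x_i|+c_J)$, that is,

$$d_J(x,x_i)\le3^ld_{t_m-1}(x_{t_m},x_i).$$

Put $W_j=jV_j$ and $w_m=W_{t_m-1}(x_{t_m})$. For $m<p$, the monotonicity of $d_j$ and inequality (10) at step $t_{m+1}-1$ give

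$$\begin{aligned}\sum_{t_{m+1}<i<t_m}d_{t_m-1}(x_{t_m},x_i)&\le w_m-W_{t_{m+1}-1}(x_{t_m})\\&\le w_m-w_{m+1}+CJ(R_m^\alpha+1/\ln J).\end{aligned}$$

For $m=p$ the sum is at most $w_p$. These bounds telescope, and $w_1\le CJ$ by (9). The points $x_{t_m}$ themselves contribute at most $pc_J^{-l}\le CJ$, since $al<1$. Thus $\sum_{J<i\le2J}d_J(x,x_i)\le CJ$, or

$$\sum_{J<i\le2J}K_J(x,x_i)\le C\lambda_J.$$

Sum over $J=2^mk_0<k$, using $K_k\le K_J$ and $\lambda_J=c_1^lJ^{1-al}$. We obtain $N_k(x)\le k_0+C\lambda_k$. So $\max_AV_k\le C$ for large $k$.

By Lemma 2(b), at least half of the observation points are at distance at least $r$ from $x^*$. By (3), each of them has weight at least $1/(Ck)$ at every $x$. Hence almost surely $\liminf y_{0k}\ge\theta r/C>0=f^*$.

*Case 2: $al>1$.* If $A$ has an isolated point, apply Lemma 4. Otherwise $A$ contains a connected subset with more than one point. Placing the origin in that subset, we find $R>0$ such that $|x|$ takes all values of $[0,2R]$ on $A$. Take

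$$f(x)=H\min\{1,(2-|x|/R)_+\},$$

where $H$ will be large. Then $f^*=0$. Constants $C$ below do not depend on $H$. We shall show that the event $\Omega_0=\{y_{0k}\to0\}$ has probability zero.

*Step 1. On $\Omega_0$, eventually $N_k(x_{k+1})\ge1$.* Write $N=N_k(x_{k+1})$. By (6) and (7),

$$s_k(x_{k+1})\le C(\lambda_k/N)^\kappa,\qquad g_k\le C(\lambda_k/N)^{\kappa/2}\sqrt{\ln k},\tag{12}$$

where $\lambda_k$ now decays as a power of $k$. Along steps with $N<1$ it follows that $Ng_k\to0$, so $Nm_k(x_{k+1})\to0$ on $\Omega_0$. Also $K_{k+1}/K_k=1+O(1/k)$, and $\max_{i\le k}|z_i|=O(\ln k)$ almost surely. Therefore all sufficiently late steps with $N<1$ satisfy

$$N<1,\qquad\sum_{i\le k}K_{k+1}(x_{k+1},x_i)z_i\le1.\tag{13}$$

If (13) holds and $z_{k+1}\le-3$, then $y_{0,k+1}\le m_{k+1}(x_{k+1})\le-1$. Given the past, the probability of $z_{k+1}\le-3$ is bounded away from zero. By the conditional Borel–Cantelli lemma, almost surely on $\Omega_0$ (13) occurs only finitely often.

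So $N\ge1$ eventually, and (12) gives

$$g_k\to0,\qquad\max_AU_k\to0\quad\text{almost surely on }\Omega_0.\tag{14}$$

Put $\zeta_i=(2-z_i)_+\le2+|\varepsilon_i|$. Since eventually $m_j(x_{j+1})\le1$, almost surely on $\Omega_0$ all large $j$ satisfy

$$1\le N_j(x_{j+1})\le\sum_{i\le j}K_j(x_{j+1},x_i)\zeta_i,\qquad\sum_{i\le j}\zeta_i\le(2+\sigma)j.\tag{15}$$

Suppose that $\mathbf P(\Omega_0)>0$. Then there are a nonrandom $k_0$ and an event $\Omega_1\subset\Omega_0$ of positive probability on which (15) holds for all $j\ge k_0$.

*Step 2. Few points are placed near the origin.* Let $\eta=1/(8l+8)$ and

$$Q_{ij}=\sum_{t\ge\max(i,j)}t^{-1-\eta}K_t(x_i,x_j).$$

Each $K_t$ is a mixture of the positive definite kernels $\exp(-w|x-u|)$, $w>0$. Hence the matrix $(Q_{ij})$ is positive semidefinite. Moreover, $Q_{ij}\asymp j^{-\eta}K_{j-1}(x_j,x_i)$ for $i\le j$, $j\ge2$.

Let $\chi_i=\chi_i(r)$ be the indicator of the event that $|x_i|\le r$ and (15) holds for all $k_0\le j<i$. It is determined before $z_i$. For fixed $k$ put

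$$X_r=\sum_{i,j\le k}Q_{ij}\chi_i\chi_j,\qquad Y_r=\sum_{i,j\le k}Q_{ij}\chi_i\zeta_i\chi_j\zeta_j,\qquad Z_r=\sum_{i<j\le k}Q_{ij}\chi_i\zeta_i\chi_j.$$

The entries $Q_{ij}$ are nonnegative, so $Z_r\le\sqrt{X_rY_r}$ by the Cauchy–Schwarz inequality.

Let $p$ be the larger of the first two moments of $(2-H-\sigma Z)_+$. Then $p\to0$ as $H\to\infty$. For $r\le R$, the equality $\chi_j=1$ implies $f(x_j)=H$. Conditioning on the past before the later of the two indices gives $\mathbf MY_r\le p(\mathbf MX_r+2\mathbf MZ_r)$. Together with $(\mathbf MZ_r)^2\le\mathbf MX_r\,\mathbf MY_r$, this yields, for $p\le1$,

$$\mathbf MZ_r\le3\sqrt p\,\mathbf MX_r,\qquad r\le R.\tag{16}$$

Next let $k$ be large, $h=\ln^{-2}k$, $k^\eta<j\le k$ and $\chi_j(r)=1$. Apply (15) at step $j-1$. The points farther than $h$ from $x_j$ contribute at most $(2+\sigma)\lambda_{j-1}h^{-l}\le1/2$ to its first sum. The other points have $\chi_i(r+h)=1$. Hence

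$$1+N_{j-1}(x_j)\le4\sum_{i<j}K_{j-1}(x_j,x_i)\chi_i(r+h)\zeta_i.$$

Since $\sum_{i\le j}Q_{ij}\le Cj^{-\eta}(1+N_{j-1}(x_j))$, summation over $j$ gives

$$X_r\le Ck^{2\eta}+CZ_{r+h},$$

where the first term covers the indices $j\le k^\eta$. Fix $H$ so large that $p\le1$ and $3C\sqrt p\le1/2$. By (16),

$$\mathbf MX_r\le Ck^{2\eta}+\tfrac12\mathbf MX_{r+h},\qquad r+h\le R.$$

Iterate this $\lfloor R/(2h)\rfloor$ times, starting from $r=R/2$. As $X_r\le Ck^2$ always, we get $\mathbf MX_{R/2}=O(k^{2\eta})$.

Let $q_k$ be the number of $i\le k$ with $|x_i|\le R/2$. On $\Omega_1$ the diagonal terms give $q_k\le Ck^\eta X_{R/2}$. By Fatou's lemma, almost surely on $\Omega_1$ we have $q_k\le k^{4\eta}$ for infinitely many $k$.

*Step 3. A gap remains unexplored.* For such $k$ there is $u\in A$, $|u|\le R/4$, whose norm differs from every $|x_i|$, $i\le k$, by at least $k^{-4\eta}/C$. By (3), the $q_k$ inner points have total weight at most $Ck^{4\eta(1+l)-1}=Ck^{-1/2}$ at $u$. Every other point is at distance at least $R/4$ from $u$ and has weight at most $C/k$. Hence, for large $k$, $s_k(u)\ge1/C$ and

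$$|m_k(u)|\le Ck^{-1/2}\max_{i\le k}|z_i|+Ck^{-1}\sum_{i\le k}|z_i|=O(1).$$

So $U_k(u)$ stays away from zero along these $k$, contrary to (14). ∎

The case $al=1$ on infinite sets and the case $al>1$ on Cantor sets are not decided here.

**4. Choice of parameters and rate of convergence.** Put $\Delta=f-f^*$. For $\beta>0$ and $L\ge1$ consider the continuous functions satisfying

$$\Delta(x)\le L\big(\Delta(u)+|x-u|^\beta\big),\qquad x,u\in A.\tag{17}$$

This is akin to the weak Lipschitz condition of Bubeck et al. (2011). With a suitable $L$ it holds for all Hölder functions of exponent $\beta\le1$. These include the reproducing kernel space of the Matérn model with $\nu=\beta<1$.

Condition (17) also holds for $1<\beta\le2$ if the gradient of $f$ is Hölder with exponent $\beta-1$ and all global minimizers are interior. Indeed, for $u$ near the minimizers and $x$ near $u$ we have $\Delta(x)+\Delta(2u-x)\le2\Delta(u)+O(|x-u|^\beta)$. For the other pairs the right side of (17) is bounded away from zero. When $\beta>1$, the function $\gamma$ required below does not come from a covariance, but algorithm (2) is still defined.

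**Theorem 4.** Let $A\subset R^n$ be compact, let the noise satisfy (1), and let

$$\gamma(h)\asymp|h|^{2\beta}\ \ (|h|\le D),\qquad l=n+2\beta,\qquad c_k=(\ln k/k)^{1/l}\ \ (k\ge3),$$

with $c_1=c_2=c_3$. Put $\rho_k=(\ln k/k)^{\beta/(n+2\beta)}\sqrt{\ln k}$. For every $f$ satisfying (17) and every $k\ge3$, with probability at least $1-Ck^{-2}$,

$$|y_{0k}-f^*|\le C\rho_k,\qquad f(\widehat x_k)-f^*\le C\rho_k,\qquad\frac1k\sum_{i\le k}\big(f(x_i)-f^*\big)\le C\rho_k\sqrt{\ln k}.$$

The constant $C$ depends only on $A,\gamma,\beta,L,\sigma$.

**Proof.** Constants may now depend on $L$, and we may assume that $k$ is large. We work on the event that (5) holds at all steps $j\ge\sqrt k/2$. Its probability is at least $1-Ck^{-2}$.

*Step 1. The variance estimate controls the noise.* Define

$$\Gamma_j(x,u)=(1+|x-u|/c_j)^{-n},\qquad S_j(x)=\sum_{i\le j}\Gamma_j(x,x_i),$$

$$t_j(x)^2=\sum_{i\le j}v_i^j(x)(|x-x_i|+c_j)^{2\beta}\asymp s_j(x)+c_j^{2\beta}.$$

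Since $l=n+2\beta$ and $S_j\ge jc_j^n/C$,

$$t_j(x)^2N_j(x)=c_j^{2\beta}S_j(x)\ge\lambda_j/C=(\ln j)/C.\tag{18}$$

Therefore (5) gives $|e_j(x)|\le Ct_j(x)$. Also $\sum_iv_i^j(x)|x-x_i|^\beta\le t_j(x)$. Applying (17) in both directions, we obtain, with a fixed constant $C_1$,

$$\Delta(x)/L-C_1t_j(x)\le m_j(x)-f^*\le L\Delta(x)+C_1t_j(x).\tag{19}$$

*Step 2. Comparison with the selected point.* This step adapts the comparison of improvements in Bull (2011). Put $\tau_j=t_j(x_{j+1})\ge c_j^\beta$. From $U_j(\widehat x_j)\le U_j(x_{j+1})$ and (4) we get $t_j(\widehat x_j)\le C\tau_j$. By (19), $y_{0j}\ge f^*-C\tau_j$.

We claim that for every $\delta>0$ there is $C_\delta$ such that

$$t_j(x)\le\delta\Delta(x)+C_\delta\tau_j,\qquad x\in A.\tag{20}$$

Let $t=t_j(x)$. We may suppose that $t>\delta\Delta(x)$ and that $t$ exceeds a large constant multiple of $\tau_j$. Then $\sqrt{s_j(x)}\ge t/C$, and $m_j(x)-y_{0j}\le(L/\delta+C)t$ by (19). Consequently

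$$C\tau_j\ge U_j(x_{j+1})\ge U_j(x)\ge t\,\Psi(L/\delta+C,\,1/C),$$

which proves (20).

At a global minimizer, (19) and (20) give $y_{0j}\le f^*+C\tau_j$. By (19) and (7),

$$\Delta(x_{j+1})\le L(g_j+y_{0j}-f^*+C_1\tau_j)\le C\tau_j\sqrt{\ln j}.\tag{21}$$

*Step 3. Steps with large uncertainty.* For $\epsilon>0$ let $\mathcal B=\{j\in[k/2,k):\tau_j\ge\epsilon\}$. We prove that these steps are few and have little influence at any point:

$$\operatorname{card}\mathcal B\le C\frac{\rho_k^2}{\epsilon^2}\,k,\qquad\sum_{j\in\mathcal B}\Gamma_k(x,x_{j+1})\le C\frac{\rho_k^2}{\epsilon^2}\,S_k(x),\quad x\in A.\tag{22}$$

We may assume $\epsilon\le(D+c_1)^\beta$, since otherwise $\mathcal B$ is empty. Divide $R^n$ into cubes of side $c_k$, and choose a point $q\in A$ in each cube meeting $A$. Let $b_q$ count the $j\in\mathcal B$ for which $x_{j+1}$ lies in that cube. If $b_q\ge1$ and $j$ is the last such index, then (18) and $c_j\asymp c_k$ give

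$$b_q-1\le CN_j(x_{j+1})\le Cc_k^{2\beta}\epsilon^{-2}S_k(q).$$

By (18) the right side is bounded away from zero. Hence

$$b_q\le Cc_k^{2\beta}\epsilon^{-2}S_k(q).\tag{23}$$

Counting the cubes by their distance from $x$ gives $\sum_q\Gamma_k(x,q)\le C\ln k$. Further, one of $|x-q|$, $|q-u|$ is at least $|x-u|/2$. Therefore

$$\sum_q\Gamma_k(x,q)\Gamma_k(q,u)\le2^n\Gamma_k(x,u)\sum_q\big(\Gamma_k(x,q)+\Gamma_k(q,u)\big)\le C\,\Gamma_k(x,u)\ln k.$$

Sum (23) over $q$, first as it stands and then with the factors $\Gamma_k(x,q)$. Since $\rho_k^2=c_k^{2\beta}\ln k$, this gives both parts of (22).

*Step 4. The average error.* By (22),

$$\sum_{k/2\le j<k}\tau_j\le\int_0^\infty\min\{k,\,Ck\rho_k^2\epsilon^{-2}\}\,d\epsilon\le Ck\rho_k.$$

Apply this to $k$, $\lceil k/2\rceil$ and so on, down to $\sqrt k$. The bounds decrease geometrically. The first $\sqrt k$ trials contribute at most $LD^\beta\sqrt k\le Ck\rho_k$ to $\sum_i\Delta(x_i)$. Now (21) gives the third assertion.

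*Step 5. The error at step $k$.* Take $\epsilon=C_2\rho_k$, with $C_2$ so large that the factors $C\rho_k^2/\epsilon^2$ in (22) are at most $1/4$. Then some $j\in[k/2,k)$ lies outside $\mathcal B$. Take the largest one. All later indices below $k$ belong to $\mathcal B$, and $\Gamma_k\le\Gamma_j$. By (22),

$$S_k(x)\le S_j(x)+1+S_k(x)/4.$$

For large $k$ we have $S_k\ge kc_k^n/C\ge4$, so $S_k\le2S_j$. Also $N_k\ge N_j/C$. By (18), $t_k(x)\le C_3t_j(x)$ for all $x$.

Apply (20) with $\delta=1/(2LC_1C_3)$, and use $\tau_j<C_2\rho_k$. We get $C_1t_k(x)\le\Delta(x)/(2L)+C\rho_k$. Inequality (19) at step $k$ becomes

$$\frac{\Delta(x)}{2L}-C\rho_k\le m_k(x)-f^*\le(L+1)\Delta(x)+C\rho_k,\qquad x\in A.$$

The right inequality at a global minimizer and the left one at $\widehat x_k$ give the first two assertions. ∎

On a cube with Gaussian noise and $L\ge2^\beta$, no algorithm can improve the power of $k$ in any of the three bounds. We recall the standard argument (compare Kleinberg, 2004; Bubeck et al., 2011).

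Place $J\asymp h^{-n}$ disjoint balls of radius $h$ in the cube. For $f=0$, some ball receives at most $3k/J$ trials on average and contains the recommended point with probability at most $3/J$. Let $q$ be its centre, and put $f_q(x)=\min\{|x-q|,h\}^\beta-h^\beta$. Both functions satisfy (17).

The Kullback–Leibler divergence of the law of the observations under $0$ from their law under $f_q$ is at most $Ckh^{n+2\beta}$. Take $h$ to be a small multiple of $k^{-1/(n+2\beta)}$. By Pinsker's inequality the two laws are within $0.1$ in total variation. So any estimate of $f^*$ errs by at least $h^\beta/2$, with probability at least $0.45$, for one of the two functions. For $f_q$ and large $k$, with probability at least $0.8$, the recommended point and half of the trials lie outside the ball, where $\Delta=h^\beta$.

The parameters in Theorem 4 depend on $\beta$, and neither the constant nor the logarithmic factors are claimed to be optimal. These parameters also satisfy the assumptions of Theorem 1. So even if the assumed smoothness is wrong, the algorithm converges almost surely for every continuous function on every compact set.
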